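# Lasso paths and the logarithmic melting of frozen-in cycles in a synchronous neural network at low noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synchronous network with Hebbian and symmetric sequential synapses and a strong inhibitory self-interaction $-J$ has frozen-in cycles of period two, which noise destroys. We ask what happens to the stimulus during this process. Take a Hebbian weight $\nu\ge 2/3$, small noise $T>0$, small load $\alpha$, and a stimulus satisfying an explicit admissibility condition. We prove that the overlaps at time $t$ solve a generalised lasso problem with bound $(J-\frac T2\ln t)_+$, up to an alternating sign and an error $O(\sqrt{T+\alpha})$ in the synaptic seminorm. We also obtain the two-time correlation during the decay. All sufficiently weak stimuli are admissible. So are single patterns with overlap up to $0.4$, if $\nu\ge0.8$ and the sequence has at least six patterns. For finite loading and $\nu>2/3$, the logarithmic decay holds up to constant factors without admissibility.

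## 1. Introduction

A self-interaction can freeze a neural network with synchronous updating. In Little's model [1], a strong inhibitory self-interaction reverses every unit at every step, so that the initial overlap survives with an alternating sign [2]. Synaptic noise destroys these frozen-in cycles very slowly [3]. Metz and Theumann [4] found the same cycles in a network where Hebbian synapses compete with the symmetric sequential synapses of Griniasty, Tsodyks and Amit [5]. With noise and a dominant Hebbian term, the cycles end in a paramagnetic state.

Those works identify the final state by iterating mean-field recursions or by simulating an effective single-unit process. At extensive load the slowness of the dynamics prevented the construction of a phase diagram in [4]. For Little's model with one pattern and zero load, the decay can be read off a scalar recursion of [3]. For a sequence of $c$ patterns there are $2^c$ coupled recursions even at zero load, and we know of no description of the path from the stimulus to the paramagnet. This path accounts for the whole lifetime of the memory. Does the stimulus merely fade, or is it processed?

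The answer involves the lasso [6], that is, least squares under an $\ell^1$ constraint. The solution path of its generalised form is especially simple for a diagonally dominant matrix [7], and it then coincides with a gradient flow [8]. Networks have been designed to solve a lasso problem at a fixed parameter [9], and greedy spiking has been related to quadratic programming [10]. Whole lasso paths are traced, under monotonicity conditions, by stagewise regression [11] and by the time-averaged training of diagonal linear networks [12]. Logarithmic relaxation by thermal activation is classical [13]. Rate-independent evolutions have been derived from jump processes [14] and related to one-homogeneous gradient flows [15].

The aim of this paper is to prove that the network of [4] traces a lasso path on the clock $T\ln t$. We assume $\nu\ge2/3$, small $T$ and $\alpha$, and an admissible stimulus in the sense of section 3. The single-pattern stimulus used in [4] is admissible for $\nu\ge0.8$. We work directly with the microscopic Markov chain, allow extensively many patterns, and cover times exponentially long in the number of units. The convex geometry of the path is that of [7, 8]. What is new is that the disordered stochastic dynamics follows it, with an explicit clock and error bound. We also show that some restriction on the stimulus is necessary, and that at finite loading and $\nu>2/3$ the time scale needs no such restriction.

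Section 2 defines the model. Section 3 constructs the path and compares it with one step of the dynamics. The results are stated and proved in section 4 and discussed in section 5.

## 2. The model

There are $N$ units $\sigma_i^t=\pm1$. They are updated simultaneously and independently according to

$$
\mathrm{Prob}(\sigma_i^{t+1}\mid\boldsymbol\sigma^t)=\tfrac12\big[1+\sigma_i^{t+1}\tanh(h_i^t/T)\big],\qquad h_i^t=\sum_jJ_{ij}\sigma_j^t, \tag{1}
$$

with $T>0$. Unit $i$ carries a vector $\boldsymbol\xi_i\in\{\pm1\}^p$ of independent unbiased pattern components, and $p/N\to\alpha\ge0$. The first $c\ge4$ patterns form a cyclic sequence and are labelled modulo $c$. The couplings of [4] are

$$
J_{ij}=\frac1N\,\boldsymbol\xi_i\cdot W\boldsymbol\xi_j\quad(i\ne j),\qquad J_{ii}=-J<0,\qquad W=A\oplus I_{p-c}, \tag{2}
$$

where

$$
A_{\mu\rho}=\nu\delta_{\mu\rho}+(1-\nu)(\delta_{\mu,\rho+1}+\delta_{\mu,\rho-1}). \tag{3}
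$$

We assume $2/3\le\nu\le1$ throughout. This is the range in which $A$ is diagonally dominant, and it gives $0\preceq W\preceq2I$. We write $|\mathbf y|$ for the Euclidean norm and $|\mathbf y|_W^2=\mathbf y\cdot W\mathbf y$. These are equivalent for $\nu>2/3$. Vectors of $\mathbb R^c$ are extended by zeros to $\mathbb R^p$.

The overlap vector is $\mathbf m^t=N^{-1}\sum_i\sigma_i^t\boldsymbol\xi_i$, and the two-time correlation is $C_{ts}=N^{-1}\sum_i\sigma_i^t\sigma_i^s$. A stimulus is a vector $\mathbf a\in\mathbb R^c$ with $\|\mathbf a\|_1<1$. Given the patterns, the $\sigma_i^0$ are independent with means $\boldsymbol\xi_i\cdot\mathbf a$. We assume that the self-interaction exceeds the largest signal field,

$$
0<\Theta_0:=\|A\mathbf a\|_1<J. \tag{4}
$$

At $T=\alpha=0$ the network is then in a frozen-in cycle. For a single pattern with overlap $a$, condition (4) reads $J>a(2-\nu)$, which is the phase $F_2$ of [4].

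Put $\varepsilon=T+\alpha$ and $\Delta=(J-\Theta_0)/2$. The letter $K$ denotes positive constants that depend only on $c,\nu,J,\mathbf a$. We take $\varepsilon$ small in terms of these parameters and then $N$ large, so that in particular $p\le\varepsilon N$.

The oscillation is removed by setting

$$
\boldsymbol\zeta_i^t=(-1)^t\sigma_i^t\boldsymbol\xi_i,\qquad \mathbf u^t=\frac1N\sum_i\boldsymbol\zeta_i^t=(-1)^t\mathbf m^t,\qquad \mathbf w^t=W\mathbf u^t. \tag{5}
$$

The $\boldsymbol\zeta_i^0$ are independent, with law $P_0(\boldsymbol\zeta)=2^{-p}(1+\boldsymbol\zeta\cdot\mathbf a)$. We say that unit $i$ *slips* at time $t$ if $\sigma_i^{t+1}=\sigma_i^t$, that is, if $\boldsymbol\zeta_i$ changes sign. By (1) and (2), this has probability

$$
k_i^t=\frac1{1+e^{2(J-g_i^t)/T}},\qquad g_i^t=\boldsymbol\zeta_i^t\cdot\mathbf w^t-d_i, \tag{6}
$$

where $d_i=\boldsymbol\xi_i\cdot W\boldsymbol\xi_i/N\in[0,2\varepsilon]$.

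Let $\ell_t/2$ be the fraction of units that slip at time $t$, let $\bar{\boldsymbol\zeta}^t$ be the mean of their vectors $\boldsymbol\zeta_i^t$, and put $\lambda_t=\sum_{n<t}\ell_n$. Then

$$
\mathbf u^{t+1}=\mathbf u^t-\ell_t\bar{\boldsymbol\zeta}^t. \tag{7}
$$

We express the mean slip probability through an effective field $G_t$,

$$
\bar k_t=\frac1N\sum_ik_i^t=e^{2(G_t-J)/T}. \tag{8}
$$

If a fraction at least $\delta$ of the units has $\boldsymbol\zeta_i^t\cdot\mathbf w^t\ge b$, where $b\le J$, then (6) gives

$$
G_t\ge b-2\varepsilon-\tfrac T2\ln(2/\delta). \tag{9}
$$

## 3. The dynamic comparison approach

At low noise the units that slip are those with the largest $\boldsymbol\zeta_i\cdot\mathbf w$. They tend to have $\zeta_\mu=\operatorname{sgn}w_\mu$ wherever $w_\mu$ is appreciable. This suggests the following reference path $\mathbf M(\lambda)\in\mathbb R^c$. Start from $\mathbf M(0)=\mathbf a$. As long as $S=\{\mu:(A\mathbf M)_\mu\ne0\}$ is not empty, move with right derivative $-\mathbf z$, where

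$$
z_\mu=\operatorname{sgn}(A\mathbf M)_\mu\quad(\mu\in S),\qquad (A\mathbf z)_\mu=0\quad(\mu\notin S). \tag{10}
$$

When $S$ is empty, put $\mathbf z=0$. Let $\Theta(\lambda)=\|A\mathbf M(\lambda)\|_1$, so that $\Theta=\mathbf z\cdot A\mathbf M$. The next lemma is a form of the results of [7, 8], and we include its short proof.

**Lemma 1.** *The path is well defined and $\|\mathbf z\|_\infty\le1$. It consists of at most $c$ linear stages, on which $\Theta$ decreases strictly, and $\Theta$ reaches zero at some $\lambda_*\le\|\mathbf a\|_\infty$. Moreover, $\mathbf M(\lambda)$ solves the generalised lasso problem*

$$
\text{minimise }\ (\mathbf m-\mathbf a)\cdot A(\mathbf m-\mathbf a)\quad\text{subject to}\quad\|A\mathbf m\|_1\le\theta \tag{11}
$$

*with $\theta=\Theta(\lambda)$.*

*Proof.* The complement of a non-empty $S$ is a union of arcs. On an arc of $n$ sites, $A$ has eigenvalues $\nu+2(1-\nu)\cos[j\pi/(n+1)]>0$, so (10) determines $\mathbf z$.

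Suppose that $\max|z_\mu|>1$. The maximum is attained outside $S$, where $\nu|z_\mu|\le(1-\nu)(|z_{\mu-1}|+|z_{\mu+1}|)$. Since $\nu\ge2(1-\nu)$, both neighbours must attain it too. Repeating this step we reach $S$, a contradiction.

Components of $A\mathbf M$ outside $S$ remain zero. Since $\mathbf z\cdot A\mathbf M>0$, we have $A\mathbf z\neq0$, and hence $\Theta'=-\mathbf z\cdot A\mathbf z<0$. Thus another component vanishes at a finite $\lambda$ and $S$ shrinks. This can happen at most $c$ times.

A component in $S(\lambda)$ has kept its sign from the start. Therefore

$$
\|\mathbf a-\mathbf M\|_\infty\le\lambda,\qquad(\mathbf a-\mathbf M)\cdot A\mathbf M=\lambda\Theta. \tag{12}
$$

This gives $\lambda\Theta\le\mathbf a\cdot A\mathbf M\le\|\mathbf a\|_\infty\Theta$, which bounds $\lambda_*$. It also gives $(\mathbf a-\mathbf M)\cdot A(\mathbf m-\mathbf M)\le0$ whenever $\|A\mathbf m\|_1\le\Theta$. This is the optimality condition for (11). ∎

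Consider a single-pattern stimulus $\mathbf a=a\mathbf e$, where $0<a<1$ and $\mathbf e$ is the unit vector of pattern $0$. For $2/3<\nu<1$, define $r\in(0,1)$ by $r+1/r=\nu/(1-\nu)$. On an arc of $n$ sites with boundary values $1$, the solution of (10) is

$$
z_j=\frac{(-r)^j+(-r)^{n+1-j}}{1+(-r)^{n+1}},\qquad\text{and}\qquad\sum_{j=1}^n|z_j|\le\frac{2r}{1-r}. \tag{13}
$$

In the first stage $S=\{-1,0,1\}$. The fields $(A\mathbf M)_{\pm1}$ start at $(1-\nu)a$ and decrease at rate at least $\nu$, so they vanish at some $\lambda_1<a/2$. The central field would vanish only at $\nu a/(2-\nu)>a/2$.

In the second stage $S=\{0\}$ and $\mathbf z=\boldsymbol\phi$, where $\phi_0=1$ and the other components are given by (13) with $n=c-1$. Both $A\mathbf M$ and $A\boldsymbol\phi$ are multiples of $\mathbf e$. Since $M_0(\lambda)=a-\lambda$ and $M_1(\lambda_1)=-\lambda_1$, we obtain

$$
\mathbf M(\lambda)=(a-\lambda)\boldsymbol\phi\quad(\lambda_1\le\lambda\le a),\qquad\lambda_1=\frac{a|\phi_1|}{1+|\phi_1|}. \tag{14}
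$$

For $\nu=1$ this holds with $r=0$ and $\boldsymbol\phi=\mathbf e$.

The network can follow the path only while it has units of the right kind left to slip. Their supply is measured by Tukey's half-space depth [16],

$$
D(\mathbf z)=\inf_{p\ge c}\ \inf_{\mathbf w\in\mathbb R^p}P_0(\boldsymbol\zeta\cdot\mathbf w\ge\mathbf z\cdot\mathbf w).
$$

We call the stimulus *admissible* if one of the following conditions holds.

* **(A1)** $\ \inf_{0\le\lambda<\lambda_*}\,[D(\mathbf z(\lambda))-\lambda/2]>0$.
* **(A2)** $\ \mathbf a=a\mathbf e$ with $0<a<1$, $\ \nu\ge10/13$ and $16\lambda_1<1+a$.

Both conditions are easy to check in the cases of interest. Let $X=\sum_\mu y_\mu\eta_\mu$ with independent unbiased signs $\eta_\mu$. The term with the largest coefficient and the sum of the others are independent and symmetric, so

$$
\mathrm{Prob}(X\ge\|\mathbf y\|_\infty)\ge\tfrac14. \tag{15}
$$

Suppose that deleting $k$ components of $\mathbf z$ leaves a vector of $\ell^1$ norm at most one. Fixing $\zeta_\mu=\operatorname{sgn}w_\mu$ on these components and applying (15) to the rest gives

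$$
D(\mathbf z)\ge(1-\|\mathbf a\|_1)\,2^{-k-2}.
$$

Taking $k=c-1$ shows that (A1) holds whenever $\|\mathbf a\|_\infty<2^{-c}(1-\|\mathbf a\|_1)$. For a single pattern and $\nu>2/3$, (13) bounds $k$ in terms of $\nu$ alone. Then (A1) holds for all $a$ below a threshold independent of $c$.

Condition (A2) holds for $c\ge6$, $\nu\ge0.8$ and $a\le0.4$. Indeed, $r\le2-\sqrt3$ gives $|\phi_1|<0.27$, and so $16\lambda_1<3.41a<1+a$.

We next collect the probabilistic estimates.

**Lemma 2.** *There is $\gamma>0$, independent of $N$, such that the following hold with probability tending to one.*

*(i) For all $\mathbf y\in\mathbb R^p$ and all sets $I$ of units, $N^{-1}\sum_{i\in I}(\boldsymbol\xi_i\cdot\mathbf y)^2\le K|\mathbf y|^2$. If $|I|\le\varepsilon^{3/2}N$, the bound improves to $K\varepsilon|\mathbf y|^2$.*

*(ii) $|\mathbf u^0-\mathbf a|^2\le K\varepsilon$.*

*(iii) For every half-space, the fraction of the $\boldsymbol\zeta_i^0$ that it contains differs from its $P_0$-probability by at most $K\sqrt\varepsilon$.*

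*(iv) For all $0\le t\le e^{\gamma N}$,*

$$
\bar k_t\le\ell_t\le4\bar k_t,\qquad \bar{\boldsymbol\zeta}^t\cdot\mathbf w^t\ge\max\{G_t,\,|\mathbf u^t|_W^2\}-K\varepsilon. \tag{16}
$$

*Proof.* An $n\times p$ matrix of independent signs has norm at most $K(\sqrt n+\sqrt p+s)$ with probability at least $1-2e^{-s^2}$ [17, theorem 4.4.5]. Take $s=\sqrt{\varepsilon N}$, first with $n=N$ and then with $n=\lfloor\varepsilon^{3/2}N\rfloor$. There are at most $(eN/n)^n\le e^{\varepsilon N/2}$ sets of the latter size, so a union bound gives (i).

The first $c$ components of $\mathbf u^0$ converge to $\mathbf a$. The others are independent averages of $N$ unbiased signs. The sum of their squares has mean at most $p/N$ and variance at most $2p/N^2$, which gives (ii).

For a class of sets of Vapnik–Chervonenkis dimension $v$, the expected maximal deviation of frequencies from probabilities is at most $K\sqrt{v/N}$ [17, theorem 8.3.23]. Half-spaces have $v\le p+1$, and the bounded-difference inequality gives (iii).

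For (iv), fix patterns satisfying (i). In every configuration we then have $|\mathbf u|\le K$ and $N^{-1}\sum_ig_i^2\le K$. At least half of the units have $g_i\ge-K$, so $\bar k\ge k_*:=e^{-K/T}$ and $|G|\le K$.

Let $\chi_i$ be the indicator of a slip. By Hoeffding's inequality, conditionally on the past,

$$
\Big|\frac1N\sum_i(\chi_i-k_i)\Big|\le\varepsilon k_*,\qquad\Big|\frac1N\sum_i(\chi_i-k_i)g_i\Big|\le\varepsilon k_*,
$$

except with probability $4\exp(-\varepsilon^2k_*^2N/K)$. For small $\gamma$, a union bound makes these inequalities valid at all $t\le e^{\gamma N}$. The first one gives the bounds on $\ell_t$.

Suppose that $|x|\le K$ and $\sum_ik_i(g_i-x)\ge0$. Then $N^{-1}\sum_i\chi_i(g_i-x)\ge-K\varepsilon k_*$. Dividing by $\ell/2\ge k_*/2$ and using $d_i\ge0$ gives $\bar{\boldsymbol\zeta}\cdot\mathbf w\ge x-K\varepsilon$.

We may take $x=G$, because $g_i-J\ge\frac T2\ln k_i$ and $k\ln k$ is convex. We may also take $x=N^{-1}\sum_ig_i\ge|\mathbf u|_W^2-2\varepsilon$, because $k_i$ increases with $g_i$. ∎

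From now on we work on this event, at times $t\le e^{\gamma N}$. By (7), part (i) and the Cauchy–Schwarz inequality,

$$
\ell_t\le2\varepsilon^{3/2}\quad\Longrightarrow\quad|\mathbf u^{t+1}-\mathbf u^t|_W^2\le K\varepsilon\ell_t. \tag{17}
$$

We compare the network with the path at the same value of $\lambda$, adapting the usual contraction argument for convex gradient flows. Define

$$
\mathbf x^t=\mathbf u^t-\mathbf M(\lambda_t),\qquad V_t=\tfrac12|\mathbf x^t|_W^2,\qquad\mathbf z^t=\mathbf z(\lambda_t),\qquad b_t=\mathbf z^t\cdot\mathbf w^t.
$$

Since $\mathbf z\cdot A\mathbf M=\Theta$, we have

$$
|b_t-\Theta(\lambda_t)|\le K\sqrt{V_t}. \tag{18}
$$

Let $\iota_t=1$ if a stage ends in the interval $(\lambda_t,\lambda_{t+1})$, and $\iota_t=0$ otherwise. Then $\sum_t\iota_t\le c$.

**Lemma 3.** *Suppose that $V_t\le\varepsilon^{3/4}$. Then $\ell_t\le2\varepsilon^{3/2}$ and*

$$
V_{t+1}-V_t\le-\ell_t\big[\max\{G_t,|\mathbf u^t|_W^2\}-b_t-K\varepsilon\big]+K\varepsilon\iota_t. \tag{19}
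$$

*If in addition the stimulus is admissible and $\lambda_t<\lambda_*$, then*

$$
G_t\ge b_t-K\varepsilon. \tag{20}
$$

*Proof.* Fewer than $\varepsilon^{3/2}N/4$ units have $|\boldsymbol\xi_i\cdot W\mathbf x^t|>\Delta$. Otherwise (i) would give $\varepsilon^{3/2}\Delta^2/4\le K\varepsilon^{7/4}$, which is false for small $\varepsilon$. All other units have $g_i^t\le\Theta_0+\Delta=J-\Delta$, and hence $k_i^t\le e^{-2\Delta/\varepsilon}$. Thus $\bar k_t\le\varepsilon^{3/2}/2$, and (16) bounds $\ell_t$.

The increment of $\mathbf x^t$ is $-\ell_t(\bar{\boldsymbol\zeta}^t-\mathbf z^t)$ plus a vector of norm at most $K\ell_t\iota_t$. Expanding the square and using (17),

$$
V_{t+1}-V_t\le-\ell_t(\bar{\boldsymbol\zeta}^t-\mathbf z^t)\cdot\big(\mathbf w^t-A\mathbf M(\lambda_t)\big)+K\varepsilon\ell_t+K\varepsilon\iota_t.
$$

Because $\|\bar{\boldsymbol\zeta}^t\|_\infty\le1$, we have $\bar{\boldsymbol\zeta}^t\cdot A\mathbf M\le\|A\mathbf M\|_1=\mathbf z^t\cdot A\mathbf M$. The term containing $A\mathbf M$ can therefore be dropped, and (16) gives (19).

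We turn to (20). By (18), $b_t\le J$. In view of (9), it suffices to find a fraction $\delta$ of the units, with $\delta>0$ independent of $\varepsilon$, for which

$$
\boldsymbol\zeta_i^t\cdot\mathbf w^t\ge\mathbf z^t\cdot\mathbf w^t. \tag{21}
$$

By (iii), the initial vectors $\boldsymbol\zeta_i^0$ lie in this half-space for a fraction at least $D(\mathbf z^t)-K\sqrt\varepsilon$ of the units. At most a fraction $\lambda_t/2$ of the units has ever slipped. This settles case (A1).

In case (A2) we have $r\le1/3$, so the sum in (13) is at most one. In the first stage, fixing $\zeta_{-1}=\zeta_0=\zeta_1=1$ and using (15) gives $D(\mathbf z^t)\ge(1+a)/32>\lambda_1/2$. The same argument then applies.

It remains to treat the second stage of (A2), where we also use the known mean of the slipped vectors. Here $o(1)$ denotes a quantity tending to zero with $\varepsilon$, uniformly in $t$ and $N$. Write $\mathbf w^t=w_0\mathbf e+\omega\mathbf y$, with $\omega\ge0$ and $\mathbf y$ a unit vector orthogonal to $\mathbf e$. Put

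$$
X_i=\boldsymbol\zeta_i^0\cdot\mathbf y,\qquad\kappa=\max\{\|\mathbf y\|_\infty,\tfrac1{10}\}.
$$

Then $|\boldsymbol\phi\cdot\mathbf y|\le\kappa$. The sum $X$ in (15) satisfies $\mathrm{Prob}(|X|\ge\kappa)\ge1/2$. This follows from (15) if $\|\mathbf y\|_\infty\ge1/10$. Otherwise it follows from the Berry–Esseen theorem, which puts the distribution function of $X$ within $\sum|y_\mu|^3\le1/10$ of the standard normal one.

Let $\Phi=\{i:\boldsymbol\zeta_i^0\cdot\mathbf e=1\}$. Let $F$ and $F'$ be the sets of units with $\boldsymbol\zeta_i^t=-\boldsymbol\zeta_i^0$ inside and outside $\Phi$, respectively. We have

$$
\frac{2(|F|+|F'|)}N\le\lambda_t,\qquad\frac{2(|F|-|F'|)}N=(\mathbf u^0-\mathbf u^t)\cdot\mathbf e=\lambda_t+o(1).
$$

Hence $|F'|/N=o(1)$, and by (i) also $N^{-1}\sum_{F'}|X_i|=o(1)$. Taking the component of $\mathbf u^0-\mathbf u^t$ along $\mathbf y$ and using (14),

$$
\frac1N\sum_{i\in F}(X_i+\kappa)\le-\frac{a-\lambda_t}2\,\boldsymbol\phi\cdot\mathbf y+\frac{\kappa\lambda_t}2+o(1)\le\frac{\kappa a}2+o(1). \tag{22}
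$$

Every unit in $H=\{i\in\Phi\setminus F:X_i\ge\kappa\}$ satisfies (21). Considering separately the terms with $X_i\ge\kappa$, with $|X_i|<\kappa$ and with $X_i\le-\kappa$, we find

$$
\sum_{i\in F}(X_i+\kappa)+\sum_{i\in H}(X_i+\kappa)\ge\sum_{i\in\Phi}(X_i+\kappa)\mathbf 1_{\{|X_i|\ge\kappa\}}. \tag{23}
$$

On the cube, the intersection of a half-space with $\{\boldsymbol\zeta\cdot\mathbf e=1\}$ is again a half-space. So (iii) controls the distribution function of the $X_i$ with $i\in\Phi$. Truncating at $|X_i|=R$ changes the last sum in (23) by at most $KN/R$, by (i). The truncated function has total variation at most $KR$, so replacing the sum by its expectation costs at most $KNR\sqrt\varepsilon$. With $R=\varepsilon^{-1/4}$, and by the symmetry of $X$, the right side of (23) divided by $N$ equals

$$
\frac{1+a}2\,\kappa\,\mathrm{Prob}(|X|\ge\kappa)+o(1)\ge\frac{\kappa(1+a)}4+o(1).
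$$

By (i), the sum over $H$ is at most $KN\sqrt{|H|/N}$. Combining this with (22) gives $K\sqrt{|H|/N}\ge(1-a)/40+o(1)$, which provides the required $\delta$. ∎

## 4. Results

For $t\ge1$, define $\theta_t$ and $\Lambda_t\in[0,\lambda_*]$ by

$$
\theta_t=\min\Big\{\Theta_0,\ \big(J-\tfrac T2\ln t\big)_+\Big\},\qquad\Theta(\Lambda_t)=\theta_t. \tag{24}
$$

By lemma 1, $\mathbf M(\Lambda_t)$ solves the lasso problem (11) with bound $(J-\frac T2\ln t)_+$.

**Theorem 1.** *Let $c\ge4$ and $2/3\le\nu\le1$, and let $\mathbf a$ be an admissible stimulus satisfying (4). There are $K,\varepsilon_0>0$, depending only on $c,\nu,J,\mathbf a$, with the following property. If $T>0$ and $T+\alpha\le\varepsilon_0$, then for some $\gamma>0$, with probability tending to one as $N\to\infty$,*

$$
\big|(-1)^t\mathbf m^t-\mathbf M(\Lambda_t)\big|_W\le K\sqrt{T+\alpha}\qquad\text{for all }1\le t\le e^{\gamma N}. \tag{25}
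$$

*On the same event, for all $1\le s\le t$ with $\theta_t>K\sqrt{T+\alpha}$,*

$$
\big|(-1)^{t-s}C_{ts}-(1-\Lambda_t+\Lambda_s)\big|\le K\sqrt{T+\alpha}. \tag{26}
$$

*Proof.* We first show that the network stays near the path. By (ii), $V_0\le K\varepsilon$. As long as $V_t\le\varepsilon^{3/4}$ and $\lambda_t<\lambda_*$, (19) and (20) give

$$
V_{t+1}\le V_t+K\varepsilon(\ell_t+\iota_t).
$$

These increments add up to at most $K\varepsilon(\lambda_*+1+c)$, which is much smaller than $\varepsilon^{3/4}$. By induction, $V_t\le K\varepsilon$ up to and including the first time at which $\lambda_t\ge\lambda_*$.

From that time on, $A\mathbf M=0$, $b_t=\iota_t=0$ and $|\mathbf u^t|_W^2=2V_t$. Then (19) gives $V_{t+1}\le(1-2\ell_t)V_t+K\varepsilon\ell_t$. Hence, at all times,

$$
V_t\le K\varepsilon,\qquad|b_t-\Theta(\lambda_t)|\le K\sqrt\varepsilon. \tag{27}
$$

We next determine the clock. Suppose that $\lambda_t<\lambda_*$. By (20), (27) and the monotonicity of $\Theta$, every $n<t$ has $G_n\ge\Theta(\lambda_t)-K\sqrt\varepsilon$. Then (8) and (16) give

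$$
1>\lambda_t\ge t\exp\big[2(\Theta(\lambda_t)-K\sqrt\varepsilon-J)/T\big].
$$

Since also $\Theta\le\Theta_0$, we obtain $\Theta(\lambda_t)\le\theta_t+K\sqrt\varepsilon$. This bound is trivial if $\lambda_t\ge\lambda_*$.

For the opposite bound, note that $\lambda_t\le\sqrt\varepsilon$ implies $\Theta(\lambda_t)\ge\Theta_0-K\sqrt\varepsilon$. Otherwise, since every $\ell_n\le2\varepsilon^{3/2}$, there is $s<t$ with $L=\lambda_t-\lambda_s\in[\sqrt\varepsilon,2\sqrt\varepsilon]$. Summing (19) over $s\le n<t$ gives $\sum\ell_n(G_n-b_n)\le K\varepsilon$. By (27) and the Lipschitz continuity of $\Theta$,

$$
\sum_{n=s}^{t-1}\frac{\ell_n}LG_n\le\Theta(\lambda_t)+K\sqrt\varepsilon.
$$

On the other hand, $G_n\ge J+\frac T2\ln(\ell_n/4)$, and the probability vector $(\ell_n/L)$ has entropy at most $\ln t$. Therefore

$$
\sum_{n=s}^{t-1}\frac{\ell_n}LG_n\ge J-\frac T2\ln t+\frac T2\ln\frac L4\ge J-\frac T2\ln t-K\sqrt\varepsilon.
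$$

Together with $\Theta\ge0$, this proves $|\Theta(\lambda_t)-\theta_t|\le K\sqrt\varepsilon$. The inverse of $\Theta$ on $[0,\lambda_*]$ is Lipschitz, so

$$
|\min\{\lambda_t,\lambda_*\}-\Lambda_t|\le K\sqrt\varepsilon. \tag{28}
$$

Now (25) follows from (27).

Finally, if $\theta_t>K\sqrt\varepsilon$ then $\Theta(\lambda_t)>0$, so $\lambda_t<\lambda_*$. Let $q$ be the fraction of units with $\boldsymbol\zeta_i^t\ne\boldsymbol\zeta_i^s$. Then $(-1)^{t-s}C_{ts}=1-2q$ and $2q\le\lambda_t-\lambda_s$.

Put $\mathbf v=A\mathbf M/\Theta$, evaluated at a fixed interior point of the last stage. We have $\|\mathbf v\|_1=1$ and $|\mathbf v\cdot\mathbf x|\le K|\mathbf x|_W$ for every $\mathbf x$. Because the sets $S$ are nested and the signs on them do not change, $\mathbf v\cdot\mathbf z(\lambda)=1$ for all $\lambda<\lambda_*$. Thus

$$
2q\ge\mathbf v\cdot(\mathbf u^s-\mathbf u^t)\ge\lambda_t-\lambda_s-K\sqrt\varepsilon,
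$$

and (28) gives (26). ∎

Under the assumptions of the theorem, and to leading order in the exponent, melting starts at $t=e^{2(J-\Theta_0)/T}$ and ends at $t=e^{2J/T}$. The second exponent depends on neither the stimulus nor $\nu$ nor $c$. In between, the overlaps are piecewise linear in $\ln t$. The components of the field vector $A\mathbf m$ are switched off in successive stages and do not return.

The two ends of the range of $\nu$ give familiar operations. For $\nu=1$ the network performs soft thresholding,

$$
M_\mu(\lambda)=\operatorname{sgn}(a_\mu)\,(|a_\mu|-\lambda)_+,
$$

so a weak mixture loses its smallest components first. For $\nu=2/3$ and even $c$, put $f_\mu=(-1)^\mu(m_\mu+m_{\mu+1})$. Then $\mathbf m\cdot A\mathbf m=\frac13\sum f_\mu^2$ and $\|A\mathbf m\|_1=\frac13\sum|f_\mu-f_{\mu-1}|$. Problem (11) is then total-variation denoising along the sequence.

For an admissible single-pattern stimulus and $\nu>2/3$, the second stage is

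$$
m_\mu^t=(-1)^t\,\frac{J-\frac T2\ln t}{\nu+2(1-\nu)\phi_1}\ \phi_\mu+O(\sqrt{T+\alpha}). \tag{29}
$$

As $c\to\infty$, the profile $\phi_\mu$ tends to $(-r)^{|\mu|}$ and the denominator tends to $\sqrt{(2-\nu)(3\nu-2)}$. For $\nu<1$ the noise therefore creates overlaps with patterns that were never stimulated. They alternate in sign and decay with the distance from the stimulus.

As an example, take $c=10$ and $a=0.4$ as in [4], with $\nu=0.8$. While $\theta_t$ falls from $0.48$ to about $0.219$, the overlaps at distances $0,1,2,3$ move linearly from $(0.4,0,0,0)$ to about $(0.315,-0.085,0.023,-0.006)$. They then shrink to zero without a change of shape.

The correlation (26) shows ageing. If $s$ and $t$ both lie in the melting interval and in the same stage, it reads

$$
(-1)^{t-s}C_{ts}=1-\frac{T\ln(t/s)}{2\,\mathbf z\cdot A\mathbf z}+O(\sqrt{T+\alpha}).
$$

In the example, only about one fifth of the units have left the initial cycle when the overlaps are about to vanish.

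Some restriction on the stimulus is necessary in theorem 1. The patterns are asymptotically orthonormal, so every configuration has $\sum_{\mu\le c}m_\mu^2\le1+o(1)$ as $N\to\infty$. But (14) gives $|\mathbf M(\lambda_1)|\ge a|\boldsymbol\phi|/2$, and $|\boldsymbol\phi|^2\to(1+r^2)/(1-r^2)$ as $c\to\infty$. For fixed $a$, with $\nu$ close to $2/3$ and $c$ large, the path therefore leaves the set of possible overlaps.

At finite loading, the logarithmic time scale survives without admissibility.

**Theorem 2.** *Let $p=c\ge4$ and $2/3<\nu\le1$, and let $\mathbf a$ be any stimulus satisfying (4). There are $K,T_0>0$, depending only on $c,\nu,J,\mathbf a$, with the following property. If $0<T\le T_0$, then for some $\gamma>0$, with probability tending to one as $N\to\infty$,*

$$
\theta_t-2\sqrt T\le\|A\mathbf m^t\|_1\le K(\theta_t+\sqrt T)\qquad\text{for all }1\le t\le e^{\gamma N}. \tag{30}
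$$

*Proof.* Now $\varepsilon=T$ and every $|g_i^t|\le K$. By the law of large numbers, we may add to the event of lemma 2 that $\|A\mathbf u^0\|_1\ge\Theta_0-\sqrt T$ and $N^{-1}\sum_i\boldsymbol\xi_i\boldsymbol\xi_i^{\mathsf T}\succeq I/2$. By Hoeffding's inequality, after decreasing $\gamma$, we may also add that at most $2Ne^{-2J/T}$ units with $g_i\le0$ slip in any one step.

Put $E_t=\frac12|\mathbf u^t|_W^2$. If $\ell_t\le2T^{3/2}$, then (7), (16) and (17) give

$$
E_{t+1}-E_t\le-\ell_t(G_t-KT). \tag{31}
$$

We first prove by induction that $\ell_t\le2T^{3/2}$ for all $t$. Let $\vartheta=J-\Delta$. The claim is immediate if $G_t\le\vartheta$, which is the case at $t=0$. Otherwise let $s<t$ be the last time with $G_s\le\vartheta$. For $s<n\le t$, summing (31) gives

$$
E_n-E_s\le-(\vartheta-KT)(\lambda_n-\lambda_s)+KT. \tag{32}
$$

Hence $\lambda_t-\lambda_s\le K$. Each step strictly between $s$ and $t$ has $\ell\ge e^{-2\Delta/T}$, so $t-s\le Ke^{2\Delta/T}$.

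Since $G_s\le\vartheta$, the fraction of units with $g_i^s>\vartheta+x$ is at most $2e^{-2x/T}$ for $0\le x\le\Delta$. It follows that $N^{-1}\sum_i(g_i^s-\vartheta)_+\le KT$. At most $N(\lambda_n-\lambda_s)/2$ units have $\boldsymbol\zeta_i^n\neq\boldsymbol\zeta_i^s$. Expanding $E_n$ about $\mathbf u^s$ therefore gives

$$
E_n-E_s\ge\tfrac12|\mathbf u^n-\mathbf u^s|_W^2-(\vartheta+2T)(\lambda_n-\lambda_s)-KT.
$$

Comparison with (32) shows that $|\mathbf u^n-\mathbf u^s|\le K\sqrt T$ for $s<n\le t$.

Consider a unit with $g_i^t>\vartheta+\Delta/2$. If $\boldsymbol\zeta_i^t=\boldsymbol\zeta_i^s$, then $g_i^s>\vartheta+\Delta/4$. Such units form a fraction at most $2e^{-\Delta/(2T)}$. If $\boldsymbol\zeta_i^t=-\boldsymbol\zeta_i^s$, then its first slip in $[s,t)$ took place with $g_i<0$. Such units form a fraction at most $2(t-s)e^{-2J/T}\le Ke^{-2\vartheta/T}$. All remaining units have $k_i^t\le e^{-\Delta/T}$. Thus $\bar k_t\le T^{3/2}/2$, which completes the induction.

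For the lower bound in (30), suppose that $\|A\mathbf u^t\|_1<\theta_t-2\sqrt T$. Then $0<\theta_t\le J-\frac T2\ln t$. Let $s<t$ be the last time with $\|A\mathbf u^s\|_1\ge\theta_t-\sqrt T$. For $s<n<t$, (6) and (16) give $\ell_n\le4e^{-2/\sqrt T}/t$. So $\lambda_t-\lambda_s\le3T^{3/2}$, and $\|A(\mathbf u^t-\mathbf u^s)\|_1\le KT^{3/2}<\sqrt T$. This is a contradiction.

For the upper bound, consider the numbers $\boldsymbol\zeta_i\cdot\mathbf w$ at any time. Their mean is non-negative, their mean square is at least $|\mathbf w|^2/2$, and their moduli are at most $\sqrt c\,|\mathbf w|$. Their positive parts therefore have mean at least $|\mathbf w|/(4\sqrt c)$. So a fraction at least $1/(8c)$ of them is at least $|\mathbf w|/(8\sqrt c)$. Since $A$ is positive definite and $E_n$ is bounded, (9) gives

$$
G_n\ge\eta\sqrt{E_n}-KT
$$

for a constant $\eta>0$.

By (31), $E_n\ge T$ implies $\sqrt{E_{n+1}}\le\sqrt{E_n}-\eta\ell_n/4$, while $E_n<T$ implies $E_{n+1}<2T$. If $E_t\ge2T$, it follows that $E_n\ge E_t$ for all $n<t$ and that $\lambda_t\le K$. Then

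$$
K\ge\lambda_t\ge t\exp\big[2(\eta\sqrt{E_t}-KT-J)/T\big],
$$

so $\eta\sqrt{E_t}\le J-\frac T2\ln t+KT$. This proves the upper bound, which is immediate if $E_t<2T$ or $\theta_t=\Theta_0$. ∎

## 5. Summary and conclusions

We have determined how a frozen-in cycle of the network of [4] melts, for $\nu\ge2/3$, small noise and load, and an admissible stimulus. The overlaps follow the generalised lasso path of the stimulus, with the $\ell^1$ bound decreasing as $J-\frac T2\ln t$. For $2/3<\nu<1$, a single stimulated pattern is turned into an oscillating profile with alternating overlaps on its neighbours. This profile lasts for a time exponential in $1/T$, although the stationary phase diagram shows only a paramagnet.

Each ingredient of the model has a separate role. The binary patterns produce the $\ell^1$ norm, because the largest possible signal field is $\|A\mathbf m\|_1$. The synaptic noise supplies the logarithmic clock. Diagonal dominance of the sequential rule keeps a field component at zero once it has vanished. The non-condensed patterns enter only through the error term.

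The constants were not optimised, so we make no quantitative claim at a given noise level such as the $T=0.2$ of [4]. For stimuli that exhaust the supply of suitable units, theorem 2 gives the time scale at finite loading but leaves the shape of the path open. The range $\nu<2/3$, where diagonal dominance is lost, and the frozen-in fixed points produced by an excitatory self-interaction are not covered.

## References

[1] Little W A 1974 *Math. Biosci.* **19** 101

[2] Fontanari J F and Köberle R 1987 *Phys. Rev. A* **36** 2475; 1988 *J. Phys. France* **49** 13

[3] Metz F L and Theumann W K 2008 *J. Phys. A* **41** 265001 (arXiv:0805.1839)

[4] Metz F L and Theumann W K 2009 Symmetric sequence processing in a recurrent neural network model with a synchronous dynamics, arXiv:0908.1547

[5] Griniasty M, Tsodyks M V and Amit D J 1993 *Neural Comput.* **5** 1

[6] Tibshirani R 1996 *J. R. Stat. Soc. B* **58** 267

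[7] Tibshirani R J and Taylor J 2011 *Ann. Stat.* **39** 1335

[8] Burger M, Gilboa G, Moeller M, Eckardt L and Cremers D 2016 Spectral decompositions using one-homogeneous functionals, arXiv:1601.02912

[9] Rozell C J, Johnson D H, Baraniuk R G and Olshausen B A 2008 *Neural Comput.* **20** 2526; Tang P T P 2016 Convergence of LCA flows to (C)LASSO solutions, arXiv:1603.01644

[10] Barrett D G T, Denève S and Machens C K 2013 Firing rate predictions in optimal balanced networks *Adv. Neural Inf. Process. Syst.* **26**

[11] Efron B, Hastie T, Johnstone I and Tibshirani R 2004 *Ann. Stat.* **32** 407

[12] Berthier R 2025 Diagonal linear networks and the lasso regularization path, arXiv:2509.18766

[13] Anderson P W 1962 *Phys. Rev. Lett.* **9** 309

[14] Bonaschi G A and Peletier M A 2016 *Contin. Mech. Thermodyn.* **28** 1191

[15] Mielke A 2020 Relating a rate-independent system and a gradient system for the case of one-homogeneous potentials, arXiv:2010.00314

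[16] Tukey J W 1975 *Proc. Int. Congress of Mathematicians (Vancouver, 1974)* vol 2, p 523

[17] Vershynin R 2018 *High-Dimensional Probability* (Cambridge: Cambridge University Press)
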